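\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathrm{BV}^{(2)}(\R)}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dint}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Representer Theorem\\ for Slope-Constrained Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the representer theorem of Unser, Goujon, and Ducotterd for data fitting with a second-order total-variation penalty and bounds on the slope. It rests on one inequality, derived from the mean value theorem: if the slope of an interpolator leaves the range of the slopes of the data by some amount, then its penalty exceeds the minimum by at least that amount. This inequality reduces the problem to a strictly convex program in finite dimensions and, at the same time, shows that the slope constraints can be dropped once the optimal samples are known. It replaces both the existence theory in function space and the classification of the optimal interpolators on which the original proof depends. Compactness and the form of the extreme points are then verified directly.
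\end{abstract}

\section{Introduction}

A well-established way to fit a function $f:\R\to\R$ to data is to penalize its second-order total variation $\|f''\|_{\Meas}$. This leads to linear splines with adaptive knots \cite{Fisher1975,Koenker1994,Mammen1997,Unser2017}, which makes the penalty attractive for the learning of activation functions \cite{Unser2019}. In that application, one often needs $f$ to be monotone, 1-Lipschitz, or firmly non-expansive. Each of these requirements is a bound on $f'$.

Unser, Goujon, and Ducotterd \cite[Theorem 2]{Unser2025} have shown that such bounds do not alter the structure of the solutions. For $M$ data points, the solution set is nonempty, convex, and weak*-compact, and its extreme points are linear splines with at most $(M-1)$ pieces. It is also the solution set of an interpolation problem in which the bounds no longer appear. Their proof, like that of the earlier case of symmetric bounds \cite[Theorem 3]{Aziznejad2022}, has three components.
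\begin{enumerate}
\item Existence is obtained in function space. This uses coercivity and weak* lower semicontinuity from \cite{Gupta2018}, together with the weak* closedness of the set of constraints.
\item The constraints are removed by a case analysis that starts from the interval-by-interval description of all optimal interpolators. That description is a main result of Debarre et al.\ \cite[Theorem 2]{Debarre2022} and relies on their theory of dual certificates.
\item Compactness and the extreme points are imported from the representer theorem for generalized total variation \cite{Unser2017}, \cite[Theorem 1]{Debarre2022}.
\end{enumerate}
The difficulty lies in the second component, where one must show that \emph{every} optimal interpolator respects the bounds. Hanin \cite{Hanin2021} obtains the corresponding Lipschitz bound for piecewise-linear interpolators, again from a complete classification. He also gives a direct argument, which loses a factor of $7$.

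Our contribution is to replace the first two components by a single inequality (Proposition \ref{Prop:Excursion}). Its starting point is the mean-value argument by which Koenker, Ng, and Portnoy \cite[Theorem 1]{Koenker1994} show that it is optimal to connect the data by straight lines: the derivative of a smooth interpolator has to visit the slopes of the data in their natural order. We add one more stop to this itinerary and observe that a stop outside the range of those slopes is a detour. For the third component, we specialize two known arguments, which here take a few lines each. These are the kernel representation of sampling \cite{Unser2017,Unser2019} and the perturbation argument of Fisher and Jerome \cite{Fisher1975}. No result from any of these papers is assumed. Apart from basic real analysis, we only use the Banach--Alaoglu theorem.

Section \ref{Sec:Prelim} introduces the function space and establishes the inequality. The theorem is stated and proved in Section \ref{Sec:Theorem}.

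\section{Mathematical Preliminaries}
\label{Sec:Prelim}

We write $\Meas(\R)$ for the space of finite signed Borel measures with the total-variation norm $\|\cdot\|_{\Meas}$. It is the dual of the space $C_0(\R)$ of continuous functions that vanish at infinity. The space $\BV$ consists of the distributions $f$ with $f''\in\Meas(\R)$. By integrating twice, we see that its members are exactly the functions
\begin{equation}
\label{Eq:Rep}
f(u)=b_0+b_1u+\int_\R\big((u-t)_+-(-t)_+\big)\dint\mu(t)
\end{equation}
with $b_0,b_1\in\R$ and $\mu=f''\in\Meas(\R)$, where $t_+=\max(t,0)$. These functions are Lipschitz-continuous. Hence, $f'$ lies almost everywhere in a given closed interval if and only if all the difference quotients of $f$ do.

As in \cite{Unser2025}, we take $\phi(u)=(2\pi)^{-1/2}\mathrm{e}^{-u^2/2}$ and use the norm
\[
\|f\|_{\mathrm{BV}^{(2)}}=\|f''\|_{\Meas}+\sqrt{\langle\phi,f\rangle^2+\langle\phi',f\rangle^2}.
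\]
The map $f\mapsto(f'',\langle\phi,f\rangle,\langle\phi',f\rangle)$ sends the affine function $b_0+b_1u$ to $(0,b_0,-b_1)$. It therefore identifies $\BV$ with $\Meas(\R)\times\R^2$, the dual of $C_0(\R)\times\R^2$, and this specifies the weak* topology.

\subsection{Weak* Continuity of Sampling}

The following known fact \cite[Theorem 1]{Unser2019} is needed for compactness only.

\begin{proposition}
\label{Prop:Sampling}
For every $x\in\R$, there is a $k_x\in C_0(\R)$ such that
\begin{equation}
\label{Eq:Sampling}
f(x)=\langle\phi,f\rangle-x\langle\phi',f\rangle+\langle f'',k_x\rangle
\quad\text{for all } f\in\BV.
\end{equation}
In particular, $f\mapsto f(x)$ is weak*-continuous.
\end{proposition}

\begin{proof}
The functional $\ell(f)=f(x)-\langle\phi,f\rangle+x\langle\phi',f\rangle$ vanishes on affine functions. We apply it to \eqref{Eq:Rep}, whose integrand is bounded by $|u|$. Fubini's theorem gives $\ell(f)=\int k_x\dint\mu$ with
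\[
k_x(t)=\ell\big((\cdot-t)_+\big)=\ell\big((t-\cdot)_+\big),
\]
where the two arguments of $\ell$ differ by an affine function. By dominated convergence, $k_x$ is continuous and tends to zero as $t\to+\infty$ (first expression) and as $t\to-\infty$ (second expression).
\end{proof}

\subsection{Slope Excursion of an Interpolator}

We fix $M\ge2$ locations $x_1<\dots<x_M$ and write $\nu(f)=\big(f(x_1),\dots,f(x_M)\big)$. With a vector $\z\in\R^M$, we associate the slopes
\[
s_m=s_m(\z)=\frac{z_m-z_{m-1}}{x_m-x_{m-1}},\qquad m=2,\dots,M,
\]
as well as their variation and their range,
\[
V(\z)=\sum_{m=3}^M|s_m-s_{m-1}|,\qquad I(\z)=\big[\min_m s_m,\ \max_m s_m\big].
\]
The \emph{canonical interpolator} $f_\z$ joins the successive points $(x_m,z_m)$ by segments and prolongs the first and last of them to infinity. Its second derivative is $\sum_{m=3}^M(s_m-s_{m-1})\,\delta(\cdot-x_{m-1})$, so that $\|f_\z''\|_{\Meas}=V(\z)$.

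\begin{proposition}[Cost of a slope excursion]
\label{Prop:Excursion}
Let $f\in\BV$ and $\z=\nu(f)$. Then, for all $u<v$,
\begin{equation}
\label{Eq:Key}
\|f''\|_{\Meas}\ \ge\ V(\z)+\dist\left(\frac{f(v)-f(u)}{v-u},\ I(\z)\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $q$ denote the difference quotient in \eqref{Eq:Key}, and suppose first that $f$ is smooth. By the mean value theorem, there are points $t_m\in(x_{m-1},x_m)$ with $f'(t_m)=s_m$, and a point $t$ with $f'(t)=q$. When we read the values of $f'$ at these points from left to right, we obtain the list $s_2,\dots,s_M$ with $q$ inserted somewhere. The sum of the absolute increments of this list is at most $\int_\R|f''|=\|f''\|_{\Meas}$.

Without $q$, the sum is $V(\z)$. The insertion of $q$ at an end adds $|q-s_2|$ or $|q-s_M|$. Its insertion between $s_{m-1}$ and $s_m$ adds
\[
|q-s_{m-1}|+|s_m-q|-|s_m-s_{m-1}|,
\]
which is twice the distance from $q$ to the segment between $s_{m-1}$ and $s_m$. Each of these amounts is at least $\dist(q,I(\z))$, which proves \eqref{Eq:Key} for smooth $f$.

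For a general $f$, let $f_\epsilon=f*\rho_\epsilon$, where $\rho_\epsilon\ge0$ is smooth, has integral one, and is supported in $[-\epsilon,\epsilon]$. Then, $\|f_\epsilon''\|_{\Meas}=\|f''*\rho_\epsilon\|_{L_1}\le\|f''\|_{\Meas}$ and $f_\epsilon\to f$ pointwise as $\epsilon\to0$. We apply \eqref{Eq:Key} to $f_\epsilon$, with its own samples $\nu(f_\epsilon)$, and pass to the limit. This is legitimate because the right-hand side depends continuously on the values of the function at $x_1,\dots,x_M,u,v$.
\end{proof}

\section{Representer Theorem under Slope Constraints}
\label{Sec:Theorem}

We now turn to \cite[Theorem 2]{Unser2025}. Our statement allows infinite bounds and makes assumptions on the loss in its first argument only, since this costs nothing in the proof.

\begin{theorem}[Unser, Goujon, and Ducotterd]
\label{Theo:Main}
Assume that we are given\footnote{The conditions $M\ge2$ and $\lambda>0$ are implicit in \cite{Unser2025}. Without them, \eqref{Eq:Interp} fails in general. For $M=1$, its right-hand side contains lines of every slope. For $\lambda=0$, problem \eqref{Eq:Problem} does not distinguish between feasible functions that have the same samples.}
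\begin{itemize}
\item data $(x_m,y_m)\in\R^2$, $m=1,\dots,M$, with $M\ge2$ and $x_1<\dots<x_M$;
\item a loss $E:\R\times\R\to\R$ such that each $E(\cdot,y_m)$ is strictly convex and coercive;
\item a weight $\lambda>0$;
\item bounds $-\infty\le s_{\min}<s_{\max}\le+\infty$.
\end{itemize}
Let $J(f)=\sum_{m=1}^M E\big(f(x_m),y_m\big)+\lambda\|f''\|_{\Meas}$ and
\begin{equation}
\label{Eq:Problem}
S=\argmin_{f\in\BV}J(f)\quad\text{s.t.}\quad s_{\min}\le f'(x)\le s_{\max}\ \text{a.e.}
\end{equation}
Then, the following statements hold.
\begin{enumerate}
\item The set $S$ is nonempty, and there is exactly one $\z\in\R^M$ for which
\begin{equation}
\label{Eq:Interp}
S=\argmin_{f\in\BV}\|f''\|_{\Meas}\quad\text{s.t.}\quad f(x_m)=z_m,\ m=1,\dots,M.
\end{equation}
\item The set $S$ is convex and weak*-compact.
\item Every extreme point of $S$ is a linear spline with at most $(M-1)$ linear regions.
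\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Consider the finite-dimensional problem of minimizing
\begin{equation}
\label{Eq:Discrete}
G(\w)=\sum_{m=1}^M E(w_m,y_m)+\lambda V(\w)
\end{equation}
over $Z=\{\w\in\R^M: s_{\min}\le s_m(\w)\le s_{\max},\ m=2,\dots,M\}$. The set $Z$ is closed and convex, and it contains the samples of any line with an admissible slope. The function $G$ is continuous, coercive, and strictly convex. It therefore has a unique minimizer $\z$ in $Z$. We define
\begin{equation}
\label{Eq:S0}
S_\z=\big\{f\in\BV:\ \nu(f)=\z,\ \|f''\|_{\Meas}\le V(\z)\big\}.
\end{equation}
This set contains $f_\z$. By \eqref{Eq:Key}, every interpolator of $\z$ satisfies $\|f''\|_{\Meas}\ge V(\z)$. Hence, $S_\z$ is the right-hand side of \eqref{Eq:Interp}, and its members have $\|f''\|_{\Meas}=V(\z)$.

If $f\in S_\z$, then the distance in \eqref{Eq:Key} must vanish for all $u<v$. All the difference quotients of $f$ thus lie in $I(\z)\subseteq[s_{\min},s_{\max}]$, so that $f$ is feasible for \eqref{Eq:Problem}, with $J(f)=G(\z)$.

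Conversely, any feasible $f$ has $\nu(f)\in Z$, and \eqref{Eq:Key} yields
\[
J(f)\ \ge\ G\big(\nu(f)\big)\ \ge\ G(\z).
\]
Equality throughout forces $\nu(f)=\z$ and, since $\lambda>0$, $\|f''\|_{\Meas}=V(\z)$. This proves that $S=S_\z\neq\emptyset$. No other vector can satisfy \eqref{Eq:Interp}, because it would have to be the vector of samples of $f_\z\in S$.

\medskip\noindent
\emph{Item 2.} The set \eqref{Eq:S0} is convex. It is weak*-closed because sampling is weak*-continuous and closed balls of $\Meas(\R)$ are weak*-closed. For $f\in S$, \eqref{Eq:Sampling} gives
\[
\big|\langle\phi,f\rangle-x_m\langle\phi',f\rangle\big|\le|z_m|+\|k_{x_m}\|_{L_\infty}V(\z),\qquad m=1,2.
\]
As $x_1\ne x_2$, both $\langle\phi,f\rangle$ and $\langle\phi',f\rangle$ are bounded on $S$. Thus, $S$ is bounded in norm, and it is weak*-compact by the Banach--Alaoglu theorem.

\medskip\noindent
\emph{Item 3.} Let $f\in S$, and suppose that the support of $f''$ contains $(M-1)$ distinct points. We partition $\R$ into $(M-1)$ intervals, each with one of these points in its interior. The restrictions $\mu_1,\dots,\mu_{M-1}$ of $f''$ to these intervals are nonzero and, being carried by disjoint sets, linearly independent. In view of \eqref{Eq:Rep}, the functions $h$ with $h''=\sum_k c_k\mu_k$, $c_k\in\R$, form a space of dimension $(M+1)$. This space contains some $h\ne0$ that meets the $M$ linear conditions $\nu(h)=\mathbf{0}$. After scaling $h$ so that all $|c_k|\le1$, we have
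\[
\|(f\pm h)''\|_{\Meas}=\sum_{k=1}^{M-1}(1\pm c_k)\|\mu_k\|_{\Meas}
=V(\z)\pm\sum_{k=1}^{M-1}c_k\|\mu_k\|_{\Meas}.
\]
Both $f+h$ and $f-h$ interpolate $\z$, so that neither norm is smaller than $V(\z)$. The last sum is therefore zero. Consequently, $f\pm h\in S$, and $f$ is not extreme.

It follows that the second derivative of an extreme point is supported on $K\le M-2$ points $\tau_1,\dots,\tau_K$. Such a function has the form $f(x)=b_0+b_1x+\sum_{k=1}^K a_k(x-\tau_k)_+$ and has at most $(M-1)$ linear regions.
\end{proof}

\section{Conclusion}

We have derived the representer theorem of \cite{Unser2025} without duality and without any knowledge of the shape of the optimal interpolators between the data points. That finer information \cite{Debarre2022,Hanin2021} remains relevant for the construction of the sparsest solution, but the theorem itself only needs inequality \eqref{Eq:Key}.

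The argument has two by-products. First, \eqref{Eq:Key} applies to inexact solutions: an interpolator of $\z$ whose penalty is within $\epsilon$ of the minimum has all its slopes within $\epsilon$ of $I(\z)$. This is sharp, as shown by $f_\z+\epsilon(\cdot-x_M)_+$ when $s_M$ is the largest slope. Second, the assumptions on the loss served only to give \eqref{Eq:Discrete} a unique minimizer. If the data term is an arbitrary real-valued function of $\nu(f)$, then the same reasoning identifies $S$ as the union of the sets $S_\z$ over all minimizers $\z$ of the corresponding finite-dimensional problem. Items 2 and 3 then hold for each set in this union.

\begin{thebibliography}{10}

\bibitem{Fisher1975}
S.~D. Fisher and J.~W. Jerome, ``Spline solutions to $L^1$ extremal problems in one and several variables,'' \emph{Journal of Approximation Theory}, vol.~13, pp.~73--83, 1975.

\bibitem{Koenker1994}
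R.~Koenker, P.~Ng, and S.~Portnoy, ``Quantile smoothing splines,'' \emph{Biometrika}, vol.~81, pp.~673--680, 1994.

\bibitem{Mammen1997}
E.~Mammen and S.~van~de~Geer, ``Locally adaptive regression splines,'' \emph{The Annals of Statistics}, vol.~25, pp.~387--413, 1997.

\bibitem{Unser2017}
M.~Unser, J.~Fageot, and J.~P. Ward, ``Splines are universal solutions of linear inverse problems with generalized TV regularization,'' \emph{SIAM Review}, vol.~59, pp.~769--793, 2017.

\bibitem{Unser2019}
M.~Unser, ``A representer theorem for deep neural networks,'' \emph{Journal of Machine Learning Research}, vol.~20, pp.~1--30, 2019.

\bibitem{Unser2025}
M.~Unser, A.~Goujon, and S.~Ducotterd, ``Controlled learning of pointwise nonlinearities in neural-network-like architectures,'' \emph{Applied and Computational Harmonic Analysis}, 2025. arXiv:2408.13114.

\bibitem{Aziznejad2022}
S.~Aziznejad, T.~Debarre, and M.~Unser, ``Sparsest univariate learning models under Lipschitz constraint,'' \emph{IEEE Open Journal of Signal Processing}, vol.~3, pp.~140--154, 2022. arXiv:2112.13542.

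\bibitem{Gupta2018}
H.~Gupta, J.~Fageot, and M.~Unser, ``Continuous-domain solutions of linear inverse problems with Tikhonov versus generalized TV regularization,'' \emph{IEEE Transactions on Signal Processing}, vol.~66, pp.~4670--4684, 2018.

\bibitem{Debarre2022}
T.~Debarre, Q.~Denoyelle, M.~Unser, and J.~Fageot, ``Sparsest piecewise-linear regression of one-dimensional data,'' \emph{Journal of Computational and Applied Mathematics}, vol.~406, 114044, 2022. arXiv:2003.10112.

\bibitem{Hanin2021}
B.~Hanin, ``Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions,'' arXiv:2109.12960, 2021.

\end{thebibliography}

\end{document}
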